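# A SHORT PROOF OF EXISTENCE AND CONVERGENCE FOR DIFFERENTIAL INVERSE MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Wang, Li and Huang stated that a finite dimensional differential inverse mixed variational inequality, with Lipschitz data, bounded coefficients and a continuous monotone plus mapping, has a weak solution under any one of five conditions. We give a short proof for the four conditions that involve coercivity, under weaker assumptions and without differential inclusions, measurable selections or measures of noncompactness. An example shows that the remaining condition is not sufficient as stated. We prove that it gives a local solution, and a global one if the coupling term is bounded or the solution sets grow linearly. Under linear growth, the same argument proves their theorem on subsequential convergence of the Euler scheme, without its additional structural assumptions.

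**Key words:** *differential inverse mixed variational inequality, Carathéodory weak solution, monotonicity, Euler polygon*

**Mathematics Subject Classification:** *49J40, 47H05, 34A60*

## 1 Introduction

In 2008, Pang and Stewart [12] developed the theory of differential variational inequalities, obtaining weak solutions from differential inclusions and analyzing a time-stepping method. In 2010, Li, Huang and O'Regan [9] carried this approach over to mixed variational inequalities. In 2015, Li, Wang and Huang [6] did so for inverse variational inequalities. The inverse mixed variational inequality (IMVI) is due to Li, Li and Huang [8], and in 2017 Li, Wang, Li and Huang [7] coupled it with a differential equation. Our purpose is to simplify the proof of their main existence result, Theorem 3.14. Their convergence result, Theorem 4.4, will follow with no further work.

Let $K\subset R^n$ be nonempty, closed and convex, let $\varphi:R^n\to R$ be convex, and let $F:R^n\to R^n$ be continuous. For $q\in R^n$, denote by $S(q)=S(K,q+F,\varphi)$ the set of all $u\in R^n$ such that
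$$
y:=q+F(u)\in K,\qquad \langle z-y,u\rangle+\varphi(z)-\varphi(y)\ge0,\quad\forall z\in K.
$$
Let $a,b,G$ be mappings from $\Omega=[0,T]\times R^m$ to $R^m$, $R^{m\times n}$, $R^n$, respectively. The differential inverse mixed variational inequality (DIMVI) is
$$
\begin{cases}
\dot x(t)=a(t,x(t))+b(t,x(t))u(t),\\
u(t)\in S(G(t,x(t))),\\
x(0)=x^0.
\end{cases}\tag{1.1}
$$
A *weak solution* consists of an absolutely continuous $x$ with $x(0)=x^0$ and an integrable $u$ satisfying the first two relations almost everywhere.

Fix an affine minorant $\varphi(z)\ge\langle z,y^0\rangle+\beta$, and put $\kappa(u)=\langle F(u),u+y^0\rangle$. Fix $\alpha\ge0$, and let $T_\alpha(q,\varepsilon)$ be the set of all $u$ such that
$$
y:=q+F(u)\in K,\qquad \langle z-y,u\rangle+\varphi(z)-\varphi(y)\ge-\frac\alpha2\|z-y\|^2-\varepsilon,\quad\forall z\in K.\tag{1.2}
$$
We consider three conditions:

- **(C1)** $\kappa(u)/\|u\|\to+\infty$ as $\|u\|\to\infty$.
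- **(C2)** $\liminf_{\|u\|\to\infty}\kappa(u)/\|u\|^2>0$.
- **(W)** For each $q\in R^n$, the sets $T_\alpha(q,\varepsilon)$, $\varepsilon>0$, are nonempty and their diameters tend to $0$ as $\varepsilon\to0$.

Conditions (C1) and (C2) are equivalent to (3.14) and (3.12) of [7], respectively, since the additional term $\langle F^0,u\rangle$ appearing there is $O(\|u\|)$. Clearly (C2) implies (C1).

Theorem 3.14 of [7] assumes that $a,b,G$ are Lipschitz, that $a,b$ are bounded, and that $F$ is monotone plus. It asserts that (1.1) has a weak solution in each of the following cases:

- **(a)** Condition (W) holds.
- **(b), (d)** Condition (C2) holds, together with a solvability assumption.
- **(c), (e)** Condition (C1) holds and $G(\Omega)$ is bounded, together with a solvability assumption.

In (b) and (c), the solvability assumption says that the sets $T_\alpha(q,\varepsilon)$ are nonempty and their measure of noncompactness tends to $0$. In (d) and (e), it says that $K=R^n$ and $q+F$ has a continuous inverse.

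We prove (b)–(e) without the solvability assumptions and without the plus property. We also allow nonlinear $F$, whereas linearity is used in [7, Lemma 3.3]. Case (a) is false as stated, as Subsection 1.1 shows, and we prove a corrected version.

The proof in [7] obtains solutions of the IMVI from well-posedness theory or from an existence theorem for mixed variational inequalities. It then shows that the associated set-valued vector field is upper semicontinuous with closed convex values. Finally, it applies an existence theorem for differential inclusions and recovers $u$ by measurable selection. Convergence is treated by a separate argument.

Here one estimate gives both the solvability of the IMVI and the bound on its solutions (Lemma 3.1). Applied to $F+I$, the same lemma describes the relation $u\in S(q)$ by inequalities that are affine in $u$ (Lemma 3.2). These inequalities survive weak limits, so the Euler polygons produce $x$ and $u$ together (Lemma 3.3).

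The ingredients are classical. Lemma 3.1 combines the proximal reformulation of the IMVI [8] with Brouwer's theorem on a large ball, as in Hartman and Stampacchia [4]. Lemma 3.2 is Minty's maximality argument [10], and its use with weak limits is standard for monotone operators [1]. Gwinner [3] applied the Browder–Minty method to the stability of differential variational inequalities. For linear $F$, monotone operator descriptions of closely related feedback laws appear in [2, 14]. Our contribution is the short route from these ideas to the theorems of [7], and the correction of case (a).

### 1.1 An example of DIMVI without a global solution

Take $m=n=1$, $T=1$, $x^0=1$ and
$$
K=R,\quad F=0,\quad \varphi(z)=z^4/4,\quad a=0,\quad b=-1,\quad G(t,x)=x.
$$
The mapping $F$ is linear and monotone plus. We have $u\in S(q)$ exactly when $q$ minimizes $uz+z^4/4$, so $S(q)=\{-q^3\}$. In particular, $T_\alpha(q,\varepsilon)\ne\emptyset$. If $u\in T_\alpha(q,\varepsilon)$ and $\varepsilon\le1$, the choices $z=q\pm\sqrt\varepsilon$ in (1.2) give
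$$
|u+q^3|\le C_{q,\alpha}\sqrt\varepsilon .
$$
Thus (W) holds. However, (1.1) reduces to $\dot x=x^3$, $x(0)=1$, whose solution $(1-2t)^{-1/2}$ blows up at $t=1/2$. Hence there is no weak solution on $[0,1]$.

The faulty step in [7] is at the end of the proof of Theorem 3.7, where linear growth of $S(q)$ is inferred from uniqueness. For nonlinear $F$, even uniformity of (W) in $q$ does not help. The data $K=\{0\}$, $\varphi=0$, $F(u)=u^{1/3}$ give $T_\alpha(q,\varepsilon)=S(q)=\{-q^3\}$ and the same blow-up.

## 2 Preliminaries

This section fixes our assumptions and the standard facts that we need.

**Definition 2.1.** The mapping $F$ is *monotone* if $\langle F(u)-F(v),u-v\rangle\ge0$ for all $u,v\in R^n$. It is *monotone plus* if, in addition, equality implies $F(u)=F(v)$.

**Lemma 2.2** (Moreau [11])**.** *For each $s\in R^n$ there is a unique $z=P(s)\in K$ such that*
$$
\langle z'-z,z-s\rangle+\varphi(z')-\varphi(z)\ge0,\quad\forall z'\in K,\tag{2.1}
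$$
*namely the minimizer of $\varphi+\frac12\|\cdot-s\|^2$ on $K$. The mapping $P$ is nonexpansive.*

Comparing (2.1) with the definition of $S(q)$, we see that
$$
u\in S(q)\iff P(y-u)=y,\quad\text{where } y=q+F(u).\tag{2.2}
$$

Our other tools are Brouwer's fixed point theorem, the Arzelà–Ascoli theorem, and the fact that a bounded sequence in $L^2$ has a weakly convergent subsequence.

From now on, $K,\varphi,F$ are as in the definition of $S(q)$, and we make the following assumption, which is weaker than the assumptions on $a,b,G$ in [7].

**(H)** The mappings $a,b,G$ are continuous, and there is a constant $L$ such that, on $\Omega$,
$$
\|a(t,x)\|+\|G(t,x)\|\le L(1+\|x\|),\qquad \|b(t,x)\|\le L.
$$

## 3 Existence of Solutions for DIMVI (1.1)

We say that $S$ has *linear growth* if, for some $\rho>0$,
$$
\|u\|\le\rho(1+\|q\|),\quad\forall q\in G(\Omega),\ \forall u\in S(q).\tag{3.1}
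$$

**Lemma 3.1.** *Under (C1), $S(q)\neq\emptyset$ for every $q\in R^n$, and $S$ maps bounded sets to bounded sets. Under (C2), (3.1) holds as well.*

*Proof.* Fix $z^0\in K$ and put $c=\varphi(z^0)-\langle z^0,y^0\rangle-\beta\ge0$. Given $q$, consider the following continuous functions of $u$:
$$
y=q+F(u),\qquad z=P(y-u),\qquad w=u+y^0.
$$
Suppose that $z-y=\lambda w$ for some $\lambda\ge0$. Then $z-(y-u)=(1+\lambda)w-y^0$, and (2.1) with $z'=z^0$ gives
$$
(1+\lambda)\langle z-z^0,w\rangle\le\langle z-z^0,y^0\rangle+\varphi(z^0)-\varphi(z)\le c.
$$
Hence $\langle y-z^0,w\rangle\le\langle z-z^0,w\rangle\le c$, and so
$$
\kappa(u)\le c+\|q-z^0\|\,\|u+y^0\|.\tag{3.2}
$$

By (2.2), this applies with $\lambda=0$ to every $u\in S(q)$. Thus (C1) shows that $S$ maps bounded sets to bounded sets. Under (C2), there are $r\ge1$ and $\delta,C>0$, independent of $q$, such that (3.2) implies $\delta\|u\|^2\le C(1+\|q\|)\|u\|$ whenever $\|u\|\ge r$. This gives (3.1).

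It remains to find a point of $S(q)$. By (C1), there is a closed ball $B$ centered at $-y^0$ whose interior contains every $u$ satisfying (3.2). Let $\Pi$ be the projection onto $B$. By Brouwer's theorem, the mapping $u\mapsto\Pi(u+z-y)$ has a fixed point $u\in B$. At this point $z-y$ is an outer normal to $B$. That is, $z-y=\lambda w$ with $\lambda\ge0$, and $z=y$ if $u$ is interior. Therefore (3.2) holds, so $u$ is interior and $z=y$. By (2.2), $u\in S(q)$. □

**Lemma 3.2.** *Let $F$ be monotone, and let $\Gamma=\{(p,v):p\in R^n,\ v\in S(p)\}$. Then $u\in S(q)$ if and only if*
$$
\langle q-p,u-v\rangle\le0,\quad\forall(p,v)\in\Gamma.\tag{3.3}
$$

*Proof.* Let $u\in S(q)$ and $v\in S(p)$. Test their inequalities with $p+F(v)$ and $q+F(u)$, respectively, and add. This gives
$$
\langle q-p,u-v\rangle\le-\langle F(u)-F(v),u-v\rangle\le0.\tag{3.4}
$$

Conversely, assume (3.3). The mapping $F+I$ satisfies (C1), because monotonicity gives
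$$
\langle F(v)+v,v+y^0\rangle\ge\langle F(-y^0)+v,v+y^0\rangle .
$$
By Lemma 3.1, there exists $v\in S(K,(q-u)+(F+I),\varphi)$. This says precisely that $v\in S(p)$ for $p=q-u+v$. For this pair, (3.3) reads $\|u-v\|^2\le0$. Hence $v=u$ and $p=q$, so $u\in S(q)$. □

Let $h=T/N$ and $t_i=ih$. Starting from $x^0$, consider vectors satisfying
$$
x^{i+1}=x^i+h\big[a(\xi^i)+b(t_i,x^i)u^{i+1}\big],\qquad u^{i+1}\in S(G(\eta^i)),\qquad 0\le i<N.\tag{3.5}
$$
Here $\xi^i,\eta^i$ are any points of $[t_i,t_{i+1}]\times[x^i,x^{i+1}]$, the second factor being a line segment. Let $x_h$ be the piecewise linear function with $x_h(t_i)=x^i$, and let $u_h=u^{i+1}$ on $(t_i,t_{i+1}]$. We call $(x_h,u_h)$ an *Euler pair*.

**Lemma 3.3.** *Let $F$ be monotone and let (3.1) hold. Every sequence of Euler pairs with $h\to0$ has a subsequence along which $x_h\to x$ uniformly and $u_h\to u$ weakly in $L^2$. Every such limit is a weak solution of (1.1).*

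*Proof.* Put $d_i=\|x^{i+1}-x^i\|$. By (H) and (3.1), there is a constant $C$, independent of $h$ and $i$, such that
$$
\|u^{i+1}\|\le C(1+\|x^i\|+d_i),\qquad d_i\le Ch(1+\|x^i\|+d_i).
$$
For $Ch\le1/2$ we get $d_i\le2Ch(1+\|x^i\|)$, and therefore
$$
1+\|x^i\|\le(1+2Ch)^i(1+\|x^0\|)\le e^{2CT}(1+\|x^0\|).
$$
Thus $x_h$, $\dot x_h$ and $u_h$ are uniformly bounded. The Arzelà–Ascoli theorem and weak compactness give the subsequence.

Consider any such subsequence. Let $a_h,b_h,q_h$ be the step functions equal to $a(\xi^i)$, $b(t_i,x^i)$, $G(\eta^i)$ on $(t_i,t_{i+1}]$. Since $d_i=O(h)$ and $a,b,G$ are uniformly continuous on compact sets, these functions converge uniformly to $a(t,x(t))$, $b(t,x(t))$ and $q(t):=G(t,x(t))$. We may therefore pass to the limit in
$$
x_h(t)=x^0+\int_0^t(a_h+b_hu_h)\,ds .
$$
It follows that $x$ is absolutely continuous and satisfies the differential equation and the initial condition.

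Fix $(p,v)\in\Gamma$. By Lemma 3.2, the functions $\langle q_h-p,u_h-v\rangle$ are nonpositive. They converge weakly in $L^2$ to $\langle q-p,u-v\rangle$, so
$$
\langle q(t)-p,u(t)-v\rangle\le0\quad\text{for almost all }t.
$$
Outside a single null set, this holds for all pairs in a countable dense subset of $\Gamma$, and hence by continuity for all $(p,v)\in\Gamma$. Lemma 3.2 now gives $u(t)\in S(q(t))$ for almost all $t$. □

These three lemmas suffice for cases (b)–(e). The next one is needed only for the correction of case (a).

**Lemma 3.4.** *Let $F$ be monotone and let (W) hold. Then $S(q)\ne\emptyset$ for every $q\in R^n$, and $S$ maps bounded sets to bounded sets.*

*Proof.* The sets $T_\alpha(q,\varepsilon)$ are nonempty, closed and nested, and they are bounded for small $\varepsilon$. Hence they have a common point $u$, which satisfies (1.2) with $\varepsilon=0$. Replace $z$ there by $y+s(z-y)$ with $0<s\le1$, use the convexity of $\varphi$, and divide by $s$. We obtain
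$$
\langle z-y,u\rangle+\varphi(z)-\varphi(y)\ge-\frac{\alpha s}2\|z-y\|^2,\quad\forall z\in K.
$$
Letting $s\to0$ gives $u\in S(q)$.

Given $r>0$, choose $v_p\in S(p)$ for each of the $2^n$ vectors $p\in\{-r-1,r+1\}^n$. If $\|q\|\le r$ and $u\in S(q)$, take such a $p$ with $p_ju_j\le0$ for all $j$. By (3.4),
$$
\|u\|\le\sum_j|u_j|\le\langle q-p,u\rangle\le\langle q-p,v_p\rangle .
$$
The right side is bounded independently of $q$ and $u$. □

**Remark 3.5.** The first half of this proof follows the well-posedness argument of [5, 7]. The second half is an elementary case of the local boundedness of monotone operators [13].

**Theorem 3.6.** *Let $K$ be nonempty, closed and convex, $\varphi:R^n\to R$ convex, and $F$ continuous and monotone, and let (H) hold. Then DIMVI (1.1) has a weak solution on $[0,T]$ in each of the following cases:*

1. *(C2) holds;*
2. *(C1) holds and $G(\Omega)$ is bounded;*
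3. *(W) holds, and either $G(\Omega)$ is bounded or (3.1) holds.*

*Under (W) alone, it has a weak solution on $[0,T']$ for some $T'\in(0,T]$.*

*Proof.* In each of the three cases, Lemma 3.1 or Lemma 3.4 shows that $S$ has nonempty values and satisfies (3.1). With $\xi^i=\eta^i=(t_i,x^i)$, the recursion (3.5) is explicit, so an Euler pair exists for every $N$. Lemma 3.3 gives a weak solution.

For the last assertion, let $\pi$ be the projection onto the closed unit ball centered at $x^0$. Apply case 3 with the bounded mapping $G(t,\pi(x))$ in place of $G$. The resulting trajectory stays in that ball on some interval $[0,T']$, and there it solves (1.1). □

**Remark 3.7.** Case 1 contains (b) and (d) of [7, Theorem 3.14], and case 2 contains (c) and (e). Case 3 corrects (a). By Subsection 1.1, its additional hypothesis cannot be omitted.

**Remark 3.8.** If $F$ is linear and $a,b,G$ are Lipschitz, as in the original formulation of the model in [7], cases (b)–(e) need no limiting argument. For a unit vector $e$ and $s>0$, we have $\kappa(se)/s=s\langle Fe,e\rangle+\langle Fe,y^0\rangle$. Thus (C1) forces $F$ to be positive definite. By Lemma 3.1 and (3.4), $S$ is then single-valued and Lipschitz on $R^n$. Hence (1.1) is an ordinary differential equation with a locally Lipschitz right side of linear growth, and it has a unique solution $x\in C^1([0,T];R^m)$.

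## 4 Computational Methods for DIMVI (1.1)

For $\theta\in[0,1]$, the time-stepping scheme of [7], modeled on that of [12], is
$$
\begin{cases}
x^{i+1}=x^i+h\big[a(t_{i+1},\theta x^i+(1-\theta)x^{i+1})+b(t_i,x^i)u^{i+1}\big],\\
u^{i+1}\in S(G(t_{i+1},x^{i+1})).
\end{cases}\tag{4.1}
$$
Like Theorem 4.4 of [7], the following result concerns any given iterates of this scheme.

**Theorem 4.1.** *Let $K$ be nonempty, closed and convex, $\varphi:R^n\to R$ convex, and $F$ continuous and monotone, and let (H) and (3.1) hold. Let $(x_h,u_h)$ be the interpolants of iterates satisfying (4.1), for a sequence of step sizes $h\to0$. Then, along a subsequence, $x_h$ converges uniformly on $[0,T]$ and $u_h$ converges weakly in $L^2$. Every such limit is a weak solution of DIMVI (1.1).*

*Proof.* The scheme (4.1) is (3.5) with $\xi^i=(t_{i+1},\theta x^i+(1-\theta)x^{i+1})$ and $\eta^i=(t_{i+1},x^{i+1})$. Apply Lemma 3.3. □

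**Remark 4.2.** Theorem 4.1 contains [7, Theorem 4.4], which has the following additional assumptions:

- $F$ is monotone plus and $F(u)=\psi(Eu)$, with $\psi$ Lipschitz and $E$ a matrix.
- The iterates satisfy $\|Eu^{i+1}-Eu^i\|\le Ch$.
- $\varphi$ is bounded above on $R^n$, which forces a convex function to be constant.

None of these is needed here, because the inequalities (3.3) pass to the limit without any convergence of $F(u_h)$.

## References

[1] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[2] M.K. Camlibel, L. Iannelli and A. Tanwani, Convergence of proximal solutions for evolution inclusions with time-dependent maximal monotone operators, arXiv:1903.10803.

[3] J. Gwinner, On a new class of differential variational inequalities and a stability result, *Math. Program. Ser. B* 139 (2013) 205–221.

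[4] P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations, *Acta Math.* 115 (1966) 271–310.

[5] R. Hu and Y.P. Fang, Well-posedness of inverse variational inequalities, *J. Convex Anal.* 15 (2008) 427–437.

[6] W. Li, X. Wang and N.J. Huang, Differential inverse variational inequalities in finite dimensional spaces, *Acta Math. Sci.* 35B (2015) 407–422.

[7] W. Li, X. Wang, X.S. Li and N.J. Huang, A class of differential inverse mixed variational inequalities in finite dimensional spaces, *Pac. J. Optim.* 13 (2017) 571–591.

[8] X. Li, X.S. Li and N.J. Huang, A generalized f-projection algorithm for inverse mixed variational inequalities, *Optim. Lett.* 8 (2014) 1063–1076.

[9] X.S. Li, N.J. Huang and D. O'Regan, Differential mixed variational inequalities in finite dimensional spaces, *Nonlinear Anal.* 72 (2010) 3875–3886.

[10] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962) 341–346.

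[11] J.J. Moreau, Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France* 93 (1965) 273–299.

[12] J.S. Pang and D.E. Stewart, Differential variational inequalities, *Math. Program. Ser. A* 113 (2008) 345–424.

[13] R.T. Rockafellar, Local boundedness of nonlinear, monotone operators, *Michigan Math. J.* 16 (1969) 397–407.

[14] A. Tanwani, B. Brogliato and C. Prieur, Well-posedness and output regulation for implicit time-varying evolution variational inequalities, arXiv:1609.01152.
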